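\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\MO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ang}[1]{\left\langle#1\right\rangle}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Sep}{Sep}

\title{Gradients versus certificates in lazy conditional gradient sliding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lazy projection-free methods replace linear optimization by a weak separation oracle, which either finds an improving feasible point or certifies that no large improvement exists. Certificates are the expensive answers, since they require a bound over the whole feasible set. We determine how many are needed for smooth convex minimization in high-dimensional Euclidean space. Let $L$ be the Lipschitz constant of the gradient, $D$ the diameter of the feasible set and $H=LD^2/\eps$, and suppose that the initial gap is at most $LD^2$. We prove that any method, even a randomized one, that guarantees accuracy $\eps$ with $K$ gradient evaluations and $m\ge1$ certificates has $Km=\Omega(H)$. The $\MO(\sqrt H)$ gradient complexity of conditional gradient sliding therefore requires $\Omega(\sqrt H)$ certificates. We also propose a sliding method with backtracking that, given any budget of $m\ge 1$ certificates, uses
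\[
T=\MO\Big(H^{1+1/(2^m-1)}\Big)\ \text{ separation calls and }\
K=\MO\bigg(\sqrt H+\frac{H^{1+1/(2^m-1)}}{1+\max\{0,m-\log_2\log_2H\}}\bigg)
\]
gradient evaluations. Both bounds are optimal up to constant factors: for every $m$ among deterministic methods, and for $m\ge2\log_2\log_2H$ among randomized methods.
\end{abstract}

\section{Introduction}

We consider the problem
\begin{equation}\label{eq:problem}
f^*:=\min_{x\in\X}f(x),
\end{equation}
in which $\X\subset\R^n$ is convex and compact, $f$ is convex and differentiable, and, in the Euclidean norm,
\begin{equation}\label{eq:LD}
\norm{\nabla f(x)-\nabla f(y)}\le L\norm{x-y}\quad\text{and}\quad\norm{x-y}\le D,\qquad\forall x,y\in\X.
\end{equation}
An $\eps$-solution is a point $y\in\X$ with $f(y)-f^*\le\eps$. We write $H:=LD^2/\eps$ and assume that a point $y_0\in\X$ with
\begin{equation}\label{eq:start}
f(y_0)-f^*\le LD^2
\end{equation}
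is given. One exact conditional gradient step produces such a point. A \emph{first-order call} returns the value and the gradient of $f$ at one point.

The conditional gradient (CG) method \cite{FW} finds an $\eps$-solution with $\MO(H)$ first-order calls and $\MO(H)$ linear optimizations over $\X$. The conditional gradient sliding (CGS) method of Lan and Zhou \cite{LZ} lowers the first count to $\MO(\sqrt H)$ and keeps the second. Neither count can be improved in high dimension \cite{NY,Jaggi,Lan13}. Nazari and Ouyang \cite{NO} equipped CGS with backtracking and with a termination test based on an affine minorant of $f$. Later versions adapt to H\"older smoothness \cite{OS} or avoid the linesearch \cite{Tak}.

These counts treat all linear optimizations alike. To see what they miss, take the example from \cite{NO} in which $\X$ is the convex hull of the Hamiltonian cycles of a complete graph. Each linear optimization is then a traveling salesman problem, and the solver does two different jobs: it finds a short tour, and it proves that no tour is much shorter. A heuristic or a cache of earlier tours can often do the first job. The second needs a lower bound that holds for all tours.

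The \emph{weak separation oracle} of Braun, Pokutta and Zink \cite{BPZ} separates the two jobs. It has a fixed accuracy parameter $\alpha\ge1$. Given $g\in\R^n$, $x\in\X$ and $\eta>0$, the call $\Sep(g,x,\eta)$ gives one of two answers:
\begin{equation}\label{eq:sep}
\begin{array}{ll}
\text{positive:}&\text{a point $v\in\X$ with }\ang{g,x-v}>\eta/\alpha;\\[2pt]
\text{negative:}&\text{the assertion that }\ang{g,x-u}\le\eta\text{ for all }u\in\X.
\end{array}
\end{equation}
We call a negative answer a \emph{certificate}. The lazy CG method of \cite{BPZ} and the blended CG method of \cite{BPTW} halve a gap estimate at every certificate. They need only logarithmically many certificates, but their gradient bound is $\MO(H)$. The lazy CGS method of Lan, Pokutta, Zhou and Zink \cite{LPZZ} makes $\MO(\sqrt H)$ first-order calls, but it needs a certificate to close each of its subproblems. It is natural to ask for a method with both advantages. In particular, the final remarks of \cite{BPTW} ask whether blended CG attains the trade-offs of \cite{LPZZ} once its descent over the known vertices is accelerated.

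We show that the two advantages are incompatible in the worst case, and we find the exact trade-off between them. For an integer $m\ge1$ and $H\ge4$, put
\begin{equation}\label{eq:Hm}
H_m:=H^{1+1/(2^m-1)},\qquad m_H:=1+\max\{0,\,m-\log_2\log_2H\}.
\end{equation}
Fix $\alpha$ and let $H$ exceed a universal constant. Among deterministic methods that receive at most $m$ certificates, the optimal dimension-independent numbers of first-order calls and of separation calls are
\begin{equation}\label{eq:answer}
K=\Theta\Big(\sqrt H+\frac{H_m}{m_H}\Big)\qquad\text{and}\qquad T=\Theta(H_m).
\end{equation}
A single method attains both, and randomization does not help when $m\ge2\log_2\log_2H$. Table~\ref{tab} lists the main regimes.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
&certificates&first-order calls&separation calls\\
\midrule
lazy CG \cite{BPZ}&$\MO(\log H)$&$\MO(H)$&$\MO(H)$\\
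lazy CGS \cite{LPZZ}&one or more per gradient&$\MO(\sqrt H)$&$\MO(H)$\\
\midrule
this paper&$m=1$&$\Theta(H^2)$&$\Theta(H^2)$\\
&$m=2$&$\Theta(H^{4/3})$&$\Theta(H^{4/3})$\\
&$m=\lceil\log_2\log_2H\rceil$&$\Theta(H)$&$\Theta(H)$\\
&$2\log_2\log_2H\le m\le\sqrt H$&$\Theta(H/m)$&$\Theta(H)$\\
&$m\ge\sqrt H$&$\Theta(\sqrt H)$&$\Theta(H)$\\
\bottomrule
\end{tabular}
\caption{\label{tab}Worst-case complexity under \eqref{eq:LD} and \eqref{eq:start}, in high dimension and for fixed $\alpha$. The lower bounds in the last two rows hold for randomized methods, and the others for deterministic methods.}
\end{table}

The central inequality is $Km=\Omega(H)$. It shows that a sliding method with optimal gradient complexity needs a number of certificates proportional to its number of gradients. It remains true if any finite sequence of consecutive first-order calls is charged as one call. Hence every method that keeps a logarithmic bound on certificates needs $\Omega(H/\log H)$ gradients, however it optimizes over the vertices it knows. For such methods the answer to the question of \cite{BPTW} is negative. On the constructive side, the guarantees of lazy CG are available with about $\log_2\log_2H$ certificates, exponentially fewer than before.

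Earlier lower bounds for projection-free methods, including the recent ones in \cite{GL,Pok}, count exact linear optimizations and do not distinguish the two kinds of answers. Garber \cite{Gar} rules out acceleration for a different relaxed oracle, the weak proximal oracle. We know of no earlier lower bound on the number of certificates.

\section{Proposed algorithm}

Algorithm~\ref{alg} is a sliding method whose number of certificates is fixed in advance by two integers $p$ and $M$.

\begin{algorithm}[ht]
\caption{\label{alg}Conditional gradient sliding with a certificate budget}
\begin{algorithmic}
\State \textbf{Input:} $y_0\in\X$, $D$, $\eps$, a bound $\Delta_0\ge f(y_0)-f^*$ with $\Delta_0>\eps$, and integers $p,M\ge1$.
\State Set $y=y_0$, $\hat L=\Delta_0/D^2$ and $b=(\Delta_0/\eps)^{1/(2^p-1)}$.
\For{stages $j=p-1,p-2,\dots,0$}
\State Set $c=y$, $t=0$ and
\begin{equation}\label{eq:param}
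\Phi_j=4^j\,b^{2^j-1}\eps,\qquad M_j=\lceil M/2^j\rceil,\qquad\beta_j=\frac{M_j\Phi_j}{2D^2}.
\end{equation}
\While{$t<M_j$}
\State Set $\gamma=\min\{1,\beta_j/\hat L\}$ and $z=(1-\gamma)y+\gamma c$, and define
\begin{equation}\label{eq:phi}
\ell(u)=f(z)+\ang{\nabla f(z),u-z},\qquad\phi(u)=\ell(u)+\frac{\beta_j}2\norm{u-c}^2-f(y)+\Phi_j.
\end{equation}
\State Compute $x=\mathrm{Lazy}(\phi,y,\Phi_j/2)$.
\If{$\phi(x)>\Phi_j/2$}
\State Set $t\leftarrow t+1$, $\ell_t=\ell$ and $c\leftarrow x$.\Comment{certified step}
\ElsIf{$f((1-\gamma)y+\gamma x)\le f(y)-\gamma\Phi_j/2$}
\State Set $y\leftarrow(1-\gamma)y+\gamma x$.\Comment{descent step}
\Else
\State Set $\hat L\leftarrow2\hat L$.\Comment{backtracking step}
\EndIf
\EndWhile
\State Set $\xi=(\ell_1+\dots+\ell_{M_j})/M_j$.
\EndFor
\State \textbf{Output} $y$ and $\xi$.
\Statex
\Procedure{Lazy}{$\phi,x,\delta$}
\While{$\phi(x)>\delta$}
\State Call $\Sep(\nabla\phi(x),x,\phi(x)/2)$. If the answer is negative, \textbf{return} $x$.
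\State Otherwise let $v$ be the answer, and replace $x$ by the minimizer of $\phi$ on the segment $[x,v]$.
\EndWhile
\State \textbf{return} $x$
\EndProcedure
\end{algorithmic}
\end{algorithm}

We comment on four features of the method. First, the points $z$, $y$ and $c$ play the same roles as the three sequences of CGS, and all of them stay in $\X$. CGS solves every subproblem to certified accuracy and then moves both $y$ and the prox-center $c$. Here the inner procedure has two exits. If it reaches the value $\Phi_j/2$, no certificate is used and only $y$ may move. If it receives a certificate, only $c$ moves. Certified steps are thus in one-to-one correspondence with certificates. The comparison with the target value $f(y)-\Phi_j$ is borrowed from level methods \cite{LNN,Lan15}.

Second, the output comes with an affine minorant $\xi$ of $f$ for which we will prove $f(y)-\min_{\X}\xi\le\eps$. This is the form of termination test used in \cite{NO}. Here it follows from the certificates already received, so no further linear optimization is needed to check it.

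Third, the method does not use $L$, and a backtracking step consumes no certificate. If no bound $\Delta_0$ is at hand, two exact linear optimizations supply one. Take any $x\in\X$, let $y_0$ minimize $\ang{\nabla f(x),\cdot}$ over $\X$, and set $\Delta_0=\max_{u\in\X}\ang{\nabla f(y_0),y_0-u}$. Then
\[
f(y_0)-f^*\le\Delta_0\le\max_{u\in\X}\ang{\nabla f(y_0)-\nabla f(x),y_0-u}\le LD^2.
\]

Finally, the targets $\Phi_j$ follow a doubly exponential schedule in place of the usual halving. Such schedules are known from posted-price auctions \cite{KL} and batched bandits \cite{PRCS}.

\section{Theoretical analysis}

Throughout this section we assume \eqref{eq:LD} and $\Delta_0\le LD^2$. The first lemma bounds the cost of one subproblem, and the second describes one stage.

\begin{lemma}\label{lem:inner}
In stage $j$, each run of the procedure $\mathrm{Lazy}$ makes at most $12\alpha^2M_j$ separation calls.
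\end{lemma}

\begin{proof}
Put $A=\beta_jD^2=M_j\Phi_j/2$. The procedure starts at $y$ and never increases $\phi$. Since $\ell(y)\le f(y)$, all its iterates satisfy $\phi(x)\le\Phi_j+A/2\le5A/2$. Suppose that the call at $x$ returns a point $v$, and let $s=\phi(x)/(4\alpha A)\in(0,1)$. By \eqref{eq:sep}, the next iterate $x^+$ satisfies
\[
\phi(x^+)\le\phi(x+s(v-x))\le\phi(x)-\frac{s\,\phi(x)}{2\alpha}+\frac{s^2A}2=\phi(x)-\frac{3\,\phi(x)^2}{16\alpha^2M_j\Phi_j}.
\]
If a call is also made at $x^+$, then $\phi(x^+)>0$, and so $1/\phi(x^+)\ge1/\phi(x)+3/(16\alpha^2M_j\Phi_j)$. Calls are made only at points with $0<1/\phi<2/\Phi_j$. Their number is therefore at most $1+32\alpha^2M_j/3\le12\alpha^2M_j$.
\end{proof}

\begin{lemma}\label{lem:stage}
Algorithm~\ref{alg} makes at most $\log_2(2H)$ backtracking steps in total. If stage $j$ starts with $f(y)-f^*\le\Delta$, then it makes at most
\begin{equation}\label{eq:descents}
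\frac{2\Delta}{\Phi_j}+\frac{8LD^2\Delta}{M_j\Phi_j^2}
\end{equation}
descent steps, and it ends with
\begin{equation}\label{eq:cert}
f(y)-f^*\le f(y)-\min_{u\in\X}\xi(u)\le\Phi_j.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\hat L\ge L$ and $\phi(x)\le\Phi_j/2$, and let $y^+=(1-\gamma)y+\gamma x$. Then $L\gamma\le\beta_j$ and $y^+-z=\gamma(x-c)$. Using \eqref{eq:LD} and $\ell(y)\le f(y)$, we get
\begin{align*}
f(y^+)&\le\ell(y^+)+\frac{L\gamma^2}2\norm{x-c}^2\le(1-\gamma)f(y)+\gamma\Big(\ell(x)+\frac{\beta_j}2\norm{x-c}^2\Big)\\
&=f(y)+\gamma(\phi(x)-\Phi_j)\le f(y)-\frac{\gamma\Phi_j}2.
\end{align*}
Thus $\hat L$ is doubled only while $\hat L<L$. Its initial value lies in $[\eps/D^2,L]$. Hence $\hat L\le2L$ at all times, and there are at most $\log_2(2H)$ doublings.

It follows that $1/\gamma\le1+4LD^2/(M_j\Phi_j)$. A descent step lowers $f(y)$ by at least $\gamma\Phi_j/2$, and the other steps leave $y$ unchanged. This proves \eqref{eq:descents} and shows that the stage ends.

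At a certified step the oracle has asserted that $\ang{\nabla\phi(x),u-x}\ge-\phi(x)/2$ for all $u\in\X$. Since $\phi$ is quadratic and $\phi(x)>\Phi_j/2$,
\[
\phi(u)=\phi(x)+\ang{\nabla\phi(x),u-x}+\frac{\beta_j}2\norm{u-x}^2\ge\frac{\Phi_j}4+\frac{\beta_j}2\norm{u-x}^2 .
\]
Let $c_0,\dots,c_{M_j}$ be the successive prox-centers of the stage, and let $y$ now denote its last iterate, which has the smallest objective value. By \eqref{eq:phi}, the $t$-th certified step gives
\[
\ell_t(u)\ge f(y)-\frac{3\Phi_j}4+\frac{\beta_j}2\big(\norm{u-c_t}^2-\norm{u-c_{t-1}}^2\big),\qquad\forall u\in\X.
\]
Averaging over $t$ yields $\xi(u)\ge f(y)-3\Phi_j/4-\beta_jD^2/(2M_j)=f(y)-\Phi_j$. Convexity gives $\xi\le f$, and \eqref{eq:cert} follows.
\end{proof}

Summing over the stages gives the complexity of the method.

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:LD} and $\Delta_0\le LD^2$. Algorithm~\ref{alg} returns an $\eps$-solution. It receives at most $p+2(M-1)$ certificates, and it makes
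\[
\MO\Big(\frac{bH}M+\sqrt{bH}+M+p\Big)\ \text{first-order calls}\quad\text{and}\quad\MO\big(\alpha^2(bH+M^2+p)\big)\ \text{separation calls},
\]
where $b=(\Delta_0/\eps)^{1/(2^p-1)}$ and the constants are universal.
\end{theorem}

\begin{proof}
Since $\Phi_0=\eps$, the output is an $\eps$-solution by \eqref{eq:cert}. From $M_j\le1+(M-1)2^{-j}$ we obtain
\[
\sum_jM_j\le p+2(M-1)\qquad\text{and}\qquad\sum_jM_j^2\le2p+3M^2.
\]
The first sum is the number of certificates.

Define $\Phi_p$ by \eqref{eq:param}, so that $\Phi_p=4^p\Delta_0$. By \eqref{eq:cert} and the monotonicity of $f(y)$, stage $j$ starts with gap at most $\Delta=\min\{LD^2,\Phi_{j+1}\}$. By \eqref{eq:param},
\[
\frac{\Delta^2}{\Phi_j^2}\le\frac{LD^2\Delta}{\Phi_j^2}\le\frac{LD^2\Phi_{j+1}}{\Phi_j^2}=4^{1-j}bH .
\]
Hence the number $S_j$ of descent steps in stage $j$ satisfies
\[
S_j\le4\cdot2^{-j}\sqrt{bH}+32\cdot4^{-j}\,bH/M_j.
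\]
As $2^{-j}M\le M_j\le M$, this gives
\[
\sum_jS_j\le8\sqrt{bH}+\frac{64\,bH}M\qquad\text{and}\qquad\sum_jM_jS_j\le8M\sqrt{bH}+43\,bH.
\]
There are at most $\log_2(2H)\le2\sqrt{bH}$ backtracking steps. Apart from the evaluation of $f(y_0)$, each step makes at most two first-order calls, which proves the first bound. By Lemma~\ref{lem:inner}, the number of separation calls is at most
\[
12\alpha^2\big(10M\sqrt{bH}+43\,bH+2p+3M^2\big)=\MO\big(\alpha^2(bH+M^2+p)\big).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:upper}
Assume \eqref{eq:LD}, \eqref{eq:start} and $H\ge4$, and let $m\ge1$. Run Algorithm~\ref{alg} with $\Delta_0=LD^2$,
\[
p=\min\{m,\lceil\log_2\log_2H\rceil\}\qquad\text{and}\qquad M=\min\big\{\lceil\sqrt H\rceil,\ 1+\lfloor(m-p)/2\rfloor\big\}.
\]
It returns an $\eps$-solution using at most $m$ certificates, $\MO(\sqrt H+H_m/m_H)$ first-order calls and $\MO(\alpha^2H_m)$ separation calls.
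\end{corollary}

\begin{proof}
We have $p+2(M-1)\le m$ and $p=\MO(\sqrt H)$. If $p=m$, then $bH=H_m$, $M=1$ and $m_H\le2$. If $p<m$, then $2^p\ge\log_2H$, so $b\le H^{2/2^p}\le4$. In that case also $m-p+1\ge m_H/2$, so $M\ge\min\{\sqrt H,m_H/4\}$. Theorem~\ref{thm:upper} gives the claim in both cases.
\end{proof}

The choice of $p$ and $M$ in the corollary depends on $H$. When $L$ is unknown, one can take $p=\max\{1,\lceil\log_2\log_2(\Delta_0/\eps)\rceil\}$, for which $b\le4$, and use Theorem~\ref{thm:upper} with any $M$. Note also that the oracle accuracy $\alpha$ affects only the number of separation calls.

\section{Lower complexity bounds}

We prove the lower bounds for a stronger oracle. A \emph{threshold call} $(g,\theta)$, with $\theta\in\R\cup\{-\infty\}$, returns some $v\in\X$ with $\ang{g,v}<\theta$ if one exists. Otherwise the answer is negative, and it includes an exact minimizer of $\ang{g,\cdot}$ over $\X$. The choice $\theta=\ang{g,x}-\eta$ implements \eqref{eq:sep} for every $\alpha\ge1$. The choice $\theta=-\infty$ gives an exact linear optimization at the cost of one certificate.

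An \emph{instance} consists of $f$, $\X$ and $y_0$ satisfying \eqref{eq:LD} and \eqref{eq:start}, together with a rule for answering threshold calls. A method is given $n,L,D,\eps$ and $y_0$. It may query $f$ anywhere in $\R^n$ and may perform arbitrary measurable computations. A \emph{round} is a maximal sequence of first-order calls that is not interrupted by a threshold call.

A run \emph{succeeds within the budget} $(K,T,m,Q)$ if it outputs an $\eps$-solution after at most $K$ rounds, $T$ threshold calls, $m$ negative answers, and $Q$ calls of all kinds. The number $Q$ will affect only the dimension of the hard instances. Rescaling $x$ and $f$ preserves $H$, so in each proof we may choose convenient values of $L$ and $D$.

The first construction starts from the example of \cite{Jaggi,Lan13}, in which a method must collect many orthogonal vertices and average them. After receiving a vertex with a new direction $e_i$, the method would like to ask for a point that avoids $e_i$. At a few random indices, however, all later vertices contain $e_i$ and cancel its cost through a hidden direction $d_i$, which the method can learn only from a gradient. At every vertex, the method must therefore spend a gradient or risk a certificate. Random rotations and small decreasing offsets hide the later vertices, a technique from \cite{NY,Nem94,WS}.

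Fix an integer $N\ge2$, orthonormal vectors $e_1,d_1,\dots,e_N,d_N$ and bits $\sigma_1,\dots,\sigma_N\in\{0,1\}$. Put
\[
R=2\sqrt N,\qquad\vartheta=\frac1{4N},\qquad\rho=\frac1{6N^2},\qquad\tau=\frac1{12N^3},
\]
so that $2\tau R\le\vartheta$ and $2N\tau=\rho$. Writing $B(v,r)$ for the closed ball, define
\begin{gather*}
a_i=e_i+d_i,\qquad v_j=e_j+\sum_{i<j}\sigma_i(e_i-d_i),\qquad\rho_j=(N-j)\rho,\\
C_J=\{x\in B(0,R):\ang{a_i,x}\le\vartheta\text{ for all }i\le J\},\\
\X=\conv\bigcup_{j=1}^NB(v_j,\rho_j),\qquad f(x)=\tfrac12\dist(x,C_{N-1})^2,\qquad y_0=v_1.
\end{gather*}
Threshold calls with $g=0$ carry no information and can be answered with $y_0$, so assume $\norm g=1$. Put $s_j=\ang{g,v_j}-\rho_j$. The oracle returns $v_j-\rho_jg$, where $j$ is the first index with $s_j<\theta$. If there is none, the answer is negative and $j$ is the first index that minimizes $s_j$.

\begin{lemma}\label{lem:instance}
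The function $f$ is convex with $1$-Lipschitz gradient, $f^*=0$, and $f(y_0)\le(\diam\X)^2$. Moreover,
\[
\diam\X\le\Big(2+2\sum_i\sigma_i\Big)^{1/2}+\frac16 .
\]
Every $x\in\X$ with $\ang{a_N,x}\le2\tau\norm x$ satisfies $f(x)\ge1/(16N)$.
\end{lemma}

\begin{proof}
Half the squared distance to a closed convex set is convex with $1$-Lipschitz gradient. The product $\ang{a_i,v_j}$ equals $1$ for $i=j$ and $0$ otherwise, and $\X\subset B(0,R)$. Hence $v_N\in\X\cap C_{N-1}$, which gives $f^*=0$ and $f(y_0)\le\norm{v_1-v_N}^2/2$. For $i<j$,
\begin{equation}\label{eq:diff}
v_j-v_i=e_j-(1-\sigma_i)e_i-\sigma_id_i+\sum_{i<l<j}\sigma_l(e_l-d_l).
\end{equation}
Together with $2N\rho\le1/6$, this bounds the diameter.

Let $x$ be as in the statement and let $x'\in C_{N-1}$. The point $x$ is within distance $N\rho$ of a convex combination of the $v_j$, so
\[
\sum_{i\le N}\ang{a_i,x}\ge1-\sqrt{2N}\,N\rho\ge\frac34.
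\]
Since $\ang{a_N,x}\le2\tau R\le\vartheta$, we get $\sum_{i<N}\ang{a_i,x-x'}\ge3/4-N\vartheta=1/2$. As $\norm{\sum_{i<N}a_i}^2\le2N$, it follows that $\norm{x-x'}^2\ge1/(8N)$.
\end{proof}

\begin{theorem}\label{thm:random}
Let $K,T,m,Q$ be nonnegative integers such that
\[
(K+2)\big(\min\{K,m\}+2\big)\le10^{-4}H\qquad\text{or}\qquad T+2\le10^{-4}H.
\]
In every sufficiently large dimension, every randomized method has an instance on which it succeeds within the budget $(K,T,m,Q)$ with probability less than $1/3$. Under the first condition, a dimension of order $(K+2)^6\log((K+2)(Q+1))$ suffices.
\end{theorem}

\begin{proof}
Draw the orthonormal vectors uniformly at random. Independently, draw independent bits with $\Pr(\sigma_i=1)=\pi$. We choose $N$ and $\pi$ at the end. We may assume that the method stops after at most $Q$ calls, whatever answers it receives.

\emph{A simulated run.} We run the method against a simulator that exposes the vectors in the order $e_1,d_1,e_2,d_2,\dots$ and uses only exposed data. The simulator keeps an index $J$ such that the vectors up to $e_J$ and the bits $\sigma_1,\dots,\sigma_{J-1}$ are exposed. These determine $v_1,\dots,v_J$. Initially $J=1$, and the simulation halts if $J$ reaches $N$.
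\begin{itemize}
\item At a first-order call $x$, it exposes $d_J$, computes the projection $x'$ of $x$ onto $C_J$, and returns $\norm{x-x'}^2/2$ and $x-x'$.
\item At a threshold call with $s_j<\theta$ for some $j\le J$, it answers with the first such $j$.
\item At any other threshold call, it exposes $\sigma_J$. If $\sigma_J=1$ and $d_J$ is unexposed, it leaves $J$ unchanged. Otherwise it exposes $d_J$ and $e_{J+1}$ and increases $J$ by one. It then answers by the oracle's rule, applied to the indices $j\le J$ only.
\end{itemize}

The \emph{test vectors} are the cost vectors $g$ at the time they are submitted, the projections $x'$, and the output. Let $\mathcal E$ be the event that $|\ang{q,e}|\le\tau\norm q$ for every test vector $q$ and every vector $e$ that is unexposed when $q$ is formed. Given the past, such an $e$ is uniform on the unit sphere of a subspace of dimension at least $n-2N$. For a uniform unit vector $e$ in dimension $d$ and a fixed $q$, one has $\Pr(|\ang{q,e}|>\tau\norm q)\le2\exp(-d\tau^2/2)$; see \cite{Ball}. A union bound gives $\Pr(\mathcal E)\ge7/8$ whenever
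\[
n\ge2N+288N^6\ln(32N(Q+1)).
\]

\emph{On $\mathcal E$, the simulated answers are the true answers.} At a first-order call we have $\ang{a_i,x'}\le2\tau R\le\vartheta$ for all $i>J$. So $x'$ lies in $C_{N-1}\subset C_J$, and it is also the projection of $x$ onto $C_{N-1}$. Answers of the second kind agree with the oracle by definition.

For an answer of the third kind, let $J$ be the index after the call and let $j>J$. By \eqref{eq:diff}, $v_j-v_J$ is a signed sum of at most $2N$ vectors that were unexposed when $g$ was submitted. This is clear if $J$ increased. If it did not, then $\sigma_J=1$, so the sum involves the unexposed $d_J$ and not $e_J$. Hence $s_j-s_J\ge\rho-2N\tau=0$, and the true oracle does not select any $j>J$.

Suppose now that $\mathcal E$ holds and the method stops with $J<N$. Then $e_N$ and $d_N$ are unexposed. By Lemma~\ref{lem:instance},
\begin{equation}\label{eq:fail}
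\text{the output is infeasible or has error at least }1/(16N).
\end{equation}

\emph{The second condition.} Take $\pi=0$, $N=T+2$, $L=1$ and $D=2$. Within the budget we have $J\le T+1<N$. Also $\eps\le10^{-4}D^2/N<1/(16N)$. By \eqref{eq:fail}, the average success probability is at most $1/8$.

\emph{The first condition.} Take
\[
k=\min\{K,m\}+2,\qquad N=2K+4,\qquad\pi=\min\{1,16k/N\},\qquad L=1,\qquad D=17\sqrt k.
\]
Then $\eps\le10^{-4}\cdot289/(K+2)<1/(16N)$. By Markov's inequality, $\sum_i\sigma_i\le128k$ with probability at least $7/8$. In that event the instance is valid by Lemma~\ref{lem:instance}.

Call the first exposure of a bit $\sigma_J$ \emph{blind} if $d_J$ is unexposed at that moment. Whether an exposure is blind is decided before the bit is used. The blindly exposed bits, continued by fresh bits when the simulation ends, therefore form an independent Bernoulli$(\pi)$ sequence. Let $Z$ be the number of zeros before its $k$-th one. Then $\mathbb EZ=k(1-\pi)/\pi\le N/16$, so $\Pr(Z>N/2)\le1/8$.

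Each blind one produces a negative answer, and after it $J$ cannot increase until another round takes place. As long as the budget is respected, there are thus at most $\min\{m,K+1\}<k$ blind ones, and hence at most $Z$ blind zeros. Every increase of $J$ either comes from a blind zero or follows a round that took place at the current value of $J$. If $Z\le N/2$, this gives
\[
J\le1+K+Z\le2K+3<N.
\]
By \eqref{eq:fail}, the probability that the instance is valid and the run succeeds is at most $1/8+1/8$. Conditional on validity, the success probability is at most $2/7$. Some valid instance therefore has success probability less than $1/3$.
\end{proof}

When $m$ is very small there is a second obstacle, because the method must also locate the optimal value while rarely overshooting it. The next theorem combines the two obstacles by means of a resisting oracle.

\begin{theorem}\label{thm:det}
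Let $m\ge1$, let $N\ge\max\{16,\min\{T,K+2m\}\}$, and let $p$ be an integer with $0\le p\le\min\{m,\log_2\log_2N-2\}$. Suppose that
\[
10^{-5}H\ge\begin{cases}N^{1-2^{-m}}&\text{if }p=m,\\ N(m-p)&\text{if }p<m.\end{cases}
\]
If $n\ge Q+2N+3$, then every deterministic method has an instance on which it does not succeed within the budget $(K,T,m,Q)$. In this instance $f$ is quadratic and $\X$ is a polytope.
\end{theorem}

\begin{proof}
Take $L=2$ and $D=6$. Fix a unit vector $e_0$ and let $y_0=e_0$. A unit vector is \emph{fresh} if it is orthogonal to $e_0$, to all previously chosen fresh vectors, and to all query points and cost vectors submitted so far, including the current one. The dimension leaves room for all the fresh vectors used below.

We build a list $y_0,v_1,v_2,\dots$ of feasible points. The objective will be
\begin{equation}\label{eq:quad}
f(x)=\ang{e_0,x}+\frac12\sum_{i\ge1}\ang{e_i+d_i,x}^2,
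\end{equation}
with one pair of fresh vectors $e_i,d_i$ for each $v_i$. Its gradient is $2$-Lipschitz.

\emph{Stages.} For $0\le j\le p$ put
\[
t_j=2^{j-p}\qquad\text{and}\qquad\Psi_j=\tfrac1{72}\,t_j^2\,N^{-1+2^{-j}} .
\]
Since $N^{2^{-p}}\ge16$, for $1\le j\le p$ we have
\begin{equation}\label{eq:Psi}
\frac{\Psi_j}{\Psi_{j-1}}=4N^{-2^{-j}}\le\frac14\qquad\text{and}\qquad\Psi_j+\frac{2N\Psi_j^2}{\Psi_{j-1}}\le\frac{t_j^2}8 .
\end{equation}
For $1\le j\le p$, stage $j$ ends with the $j$-th negative answer. The rest of the run is the final stage. We maintain a base point $w$, initially $0$, a current height $h$, and nested intervals $I_0=[0,\Psi_0]\supset I_1\supset\cdots$, where $I_j$ has length $\Psi_j$. To \emph{create a point} means to choose a fresh $e_i$ and to append
\[
v_i=w+h_ie_0+r_ie_i
\]
to the list, with $h_i$ and $r_i$ chosen as follows.
\begin{itemize}
\item Stage $j\le p$ starts with $h$ at the midpoint of $I_{j-1}$. Each creation first lowers $h$ by $\Psi_{j-1}/(4N)$, and then uses $h_i=h$ and $r_i=\sqrt{t_j}$.
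\item In the final stage, $h$ is fixed at $\min I_p$. Each creation uses $h_i=h$ and $r_i=(m-p)^{-1/2}$. No point will be created in this stage if $p=m$.
\end{itemize}

\emph{Answers.} We call the last point $v_i$ \emph{pending} if $d_i$ has not yet been chosen. At a first-order call, we choose a fresh $d_i$ for the pending point, if there is one, and answer according to the terms of \eqref{eq:quad} that exist so far. At a threshold call $(g,\theta)$ we apply the first of the following rules that fits.
\begin{enumerate}
\item If some listed point $v$ has $\ang{g,v}<\theta$, return the first such point.
\item If $m$ negative answers have already been given, answer negatively and end the game.
\item If a point $v_i$ is pending, choose a fresh $d_i$, replace $w$ by $w+r_i(e_i-d_i)$, and answer negatively.
\item Create a point $v_i$. If $\ang{g,v_i}<\theta$, return it and leave it pending. Otherwise choose a fresh $d_i$ and answer negatively.
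\end{enumerate}
A negative answer includes the first listed point that minimizes $\ang{g,\cdot}$. If the answer ends stage $j\le p$, we set
\[
I_j=[h,h+\Psi_j]\ \text{ if }\ang{g,e_0}\ge0,\qquad I_j=[h-\Psi_j,h]\ \text{ otherwise}.
\]
We also end the game, without answering, if the method exceeds $K$, $T$ or $Q$.

At most $m$ points are created with a negative answer. Between two points created with positive answers there is a round or a negative answer, and nothing is created after the $m$-th negative answer. So at most $K+m$ points are created with positive answers, and at most $\min\{T,K+2m\}\le N$ points are created in all. During stage $j\le p$, the height therefore falls by at most $\Psi_{j-1}/4$. By \eqref{eq:Psi}, $[h-\Psi_j,h+\Psi_j]\subset I_{j-1}$ throughout that stage, so the intervals are indeed nested.

\emph{The instance.} When the game ends, we choose a fresh $d_i$ for any pending point. If a budget was exceeded, let $\X$ be the convex hull of the list. Otherwise the method has produced an output $\hat x$. We then choose a fresh vector $e_*$ that is also orthogonal to $\hat x$, and let $\X$ be the convex hull of the list and of
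\[
v_*=w+he_0+e_* .
\]
Rule 3 is applied at most once in each stage $j\le p$ and at most $m-p$ times in the final stage. Hence $\norm w^2\le2(\sum_{j=1}^pt_j+1)\le6$. Every point of $\X$ then has squared norm at most $8$, so $\diam\X\le6$. All heights are nonnegative, so $f\ge0$ on $\X$, while $f(y_0)=1$. Thus \eqref{eq:LD} and \eqref{eq:start} hold.

\emph{Consistency.} A term added to \eqref{eq:quad} has value and gradient zero at every earlier query point, so the first-order answers are correct. Positive answers are correct, and so is an answer under rule 2, since nothing is added to $\X$ after it.

Consider a negative answer under rule 3 or 4. Let $v_i$ be the last listed point at that time, and let $w'$ be the base point just after the call. The point $v_i$ was created in the current stage, and $h_i$ is the current height. Moreover,
\[
\ang{g,w'+h_ie_0}=\ang{g,v_i},
\]
because $d_i\perp g$ under rule 3 and $e_i\perp g$ under rule 4. Every later point, including $v_*$, is the sum of $w'+h'e_0$ and a vector orthogonal to $g$, for some height $h'$. If the answer ends stage $j\le p$, then $h'\in I_j$. In the final stage, $h'=h_i$. In both cases $\ang{g,e_0}(h'-h_i)\ge0$, so no later point has smaller cost than $v_i$. The negative answer and its minimizer are therefore correct.

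\emph{The error.} If a budget was exceeded, or if $\hat x\notin\X$, the method has failed. Otherwise $\hat x$ is a convex combination of listed points, because $\hat x\perp e_*$. For weights $\omega_0,\omega_i,\omega_*\ge0$ that sum to one,
\begin{equation}\label{eq:value}
f\Big(\omega_0y_0+\sum_{i\ge1}\omega_iv_i+\omega_*v_*\Big)=\omega_0+\sum_{i\ge1}\Big(\omega_ih_i+\frac{r_i^2\omega_i^2}2\Big)+\omega_*h .
\end{equation}
Write $(s)_+=\max\{s,0\}$, and define
\[
W(\nu)=\sum_{i\ge1}\frac{(\nu-h_i)_+}{r_i^2},\qquad G(\nu)=\nu-\sum_{i\ge1}\frac{(\nu-h_i)_+^2}{2r_i^2},
\]
so that $G'=1-W$. If the method stops in stage $j\le p$, let $\Psi=\Psi_j$. If it stops in the final stage, let $\Psi=\Psi_p$ when $p=m$, and $\Psi=1/(72N(m-p))\le\Psi_p$ when $p<m$. We claim that $W(h+\Psi)\le1/2$.

Fix a stage $j\le p$ that has begun, and let $\bar h$ be its last height. By the nesting of the intervals, $h+\Psi\le\bar h+\Psi_j$. The points of this stage have heights $\bar h,\bar h+s,\bar h+2s,\dots$, where $s=\Psi_{j-1}/(4N)$. By \eqref{eq:Psi}, they contribute at most
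\[
\frac1{t_j}\sum_{l\ge0}(\Psi_j-ls)_+\le\frac1{t_j}\Big(\Psi_j+\frac{\Psi_j^2}{2s}\Big)\le\frac{t_j}8
\]
to $W(h+\Psi)$. These contributions sum to at most $1/4$. Points of the final stage, if there are any, contribute at most $N(m-p)\Psi=1/72$. This proves the claim.

For $\omega\ge0$ we have $\omega h_i+r_i^2\omega^2/2\ge\omega\nu-(\nu-h_i)_+^2/(2r_i^2)$. Taking $\nu=h+\Psi\le1$ and $\omega_*=0$ in \eqref{eq:value} gives $f(\hat x)\ge G(h+\Psi)$. On the other hand, the weights $\omega_0=0$, $\omega_i=(h-h_i)_+/r_i^2$ and $\omega_*=1-W(h)$ give a feasible point of value $G(h)$. Therefore
\[
f(\hat x)-f^*\ge G(h+\Psi)-G(h)\ge\Psi/2 .
\]
In all cases, $\Psi\ge N^{-1+2^{-m}}/72$ if $p=m$, and $\Psi\ge1/(72N(m-p))$ if $p<m$. Since $LD^2=72$, the hypothesis gives $\Psi/2\ge10^5/(144H)>72/H=\eps$.
\end{proof}

Together, the two theorems match Corollary~\ref{cor:upper}.

\begin{corollary}\label{cor:lower}
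There are universal constants $c_0,H_0>0$ with the following property. Let $H\ge H_0$ and $m\ge1$. Suppose that, on every instance in every dimension, a deterministic method finds an $\eps$-solution with at most $K$ first-order calls, $T$ threshold calls and $m$ certificates, where $K$ and $T$ are finite. Then
\[
T\ge c_0H_m\qquad\text{and}\qquad K\ge c_0\Big(\sqrt H+\frac{H_m}{m_H}\Big).
\]
If $m\ge2\log_2\log_2H$, the same holds for randomized methods that do so with probability at least $1/3$.
\end{corollary}

\begin{proof}
The method succeeds within the budget $(K,T,m,K+T)$. Put $\lambda=\log_2\log_2H$. For $H_0$ large enough, Theorem~\ref{thm:random} gives
\begin{equation}\label{eq:basic}
T=\Omega(H),\qquad K=\Omega(\sqrt H),\qquad Km=\Omega(H),
\end{equation}
and in particular $\min\{K,T\}\ge H^{1/4}\ge\max\{16,2\lambda\}$. If $m\ge2\lambda$, then $H_m\le4H$ and $m_H\ge m/2$. In this case \eqref{eq:basic} proves the claim for both kinds of methods.

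Now let $m<2\lambda$ and let the method be deterministic. Put $N=\min\{T,K+2m\}$, so that $H^{1/4}\le N\le\min\{T,3K\}$. The integer $p=\min\{m,\lfloor\lambda\rfloor-4\}$ is admissible in Theorem~\ref{thm:det}, so the inequality assumed there must fail.

If $p=m$, this means $N\ge(10^{-5}H)^{1/(1-2^{-m})}\ge10^{-10}H_m$, and both bounds follow. If $p<m$, then $m\ge\lambda-4$, which gives $H_m\le H^{1+2^{1-m}}\le2^{32}H$. The bound on $T$ then follows from \eqref{eq:basic}. The bound on $K$ follows from \eqref{eq:basic}, $N(m-p)\ge10^{-5}H$ and $m-p\le5m_H$.
\end{proof}

We close with three observations. First, Corollaries~\ref{cor:upper} and~\ref{cor:lower} prove \eqref{eq:answer}. Since Theorem~\ref{thm:random} charges only for rounds, it applies to blended and fully corrective methods, whatever finite number of gradients they spend between two separation calls. The dimension it needs grows only logarithmically with the number of positive answers.

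Second, strong convexity does not remove the trade-off. Take a hard instance for accuracy $2\eps$ and add the known term $(\eps/D^2)\norm{x-y_0}^2$ to its objective. The sum is strongly convex, with condition number at most $\kappa=1+H/2$. Each of its $\eps$-solutions is a $2\eps$-solution of the original problem. A method for this class therefore needs $(K+2)(m+2)=\Omega(\kappa)$.

Finally, the lower bounds concern the worst case over valid positive answers and over feasible sets of large dimension. They do not exclude better behavior on a particular polytope or with a particular heuristic. We also leave open whether randomization improves \eqref{eq:answer} when $m<2\log_2\log_2H$.

\end{document}
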